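# A local path-following property of primal-dual methods for nonlinear programs with nonunique strictly complementary solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armand and Benoist showed that the primal-dual Newton method, with a prescribed sequence of barrier parameters $\mu_k$ and the fraction to the boundary rule, asymptotically follows the central trajectory near a nondegenerate solution. They asked what happens under the Mangasarian-Fromovitz constraint qualification. We treat this case under strict complementarity and a second-order condition, in a setting that also covers convex quadratic programs with a bounded primal-dual solution set. The method starts near the analytic center of the solution set, outside a thin layer along the degenerate bounds, and the fraction to the boundary parameter is safeguarded. Both restrictions are void for nondegenerate problems, and neither can simply be removed. If $\mu_k$ decreases to zero with order less than two, unit steps are eventually taken and the iterates follow the trajectory within $o(\mu_k)$ transversally to the solution set. They converge to the analytic center if $\sum\mu_{k+1}/\mu_k=\infty$, and the $o(\mu_k)$ estimate holds in all variables if $\liminf\mu_{k+1}/\mu_k>1/2$. Both thresholds are sharp for every problem of the class whose primal-dual solution is not locally unique.

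**Key words.** constrained optimization, interior point methods, primal-dual methods, degeneracy, Mangasarian-Fromovitz constraint qualification, analytic center

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be smooth. The problem under study is

$$\min f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge0 .$$

We write $w=(x,y,z)$, $v=(x,z)$ and $\ell(w)=f(x)+y^\top c(x)-z^\top x$, and denote the componentwise product by $\circ$. A primal-dual solution is a point with $v\ge0$ at which

$$F(w)=\big(\nabla_x\ell(w),\ c(x),\ x\circ z\big)$$

vanishes. With $e=(1,\dots,1)$ and $\tilde e=(0,0,e)$, the central trajectory $\mu\mapsto w(\mu)$ is given by

$$F(w)=\mu\tilde e,\qquad v>0. \tag{1.1}$$

The method we analyse takes one Newton step on (1.1) for each term of a prescribed sequence $\{\mu_k\}$. Iteration $k$ solves

$$F'(w_k)(w_k^+-w_k)+F(w_k)=\mu_{k+1}\tilde e, \tag{1.2}$$

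selects $\tau_k\in(0,1)$, finds the largest $\alpha_k\in(0,1]$ with

$$v_k+\alpha_k(v_k^+-v_k)\ge(1-\tau_k)v_k, \tag{1.3}$$

and sets

$$w_{k+1}=w_k+\alpha_k(w_k^+-w_k). \tag{1.4}$$

Armand and Benoist [1, Theorem 2.5] studied this scheme near a solution $w^*=w(0)$ satisfying linear independence of the active gradients, second-order sufficiency and strict complementarity. They proved local convergence. For $\mu_{k+1}=\gamma\mu_k$ or $\mu_{k+1}=\beta\mu_k^{1+\sigma}$ with $\gamma,\sigma\in(0,1)$, they also proved that $\alpha_k=1$ eventually and that

$$w_k=w(\mu_k)+o(\mu_k). \tag{1.5}$$

The journal version [2] allows general sequences converging at most superlinearly, and [3] allows inexact steps. This theory rests on the nonsingularity of $F'(w^*)$. The case of the Mangasarian-Fromovitz constraint qualification (MFCQ), where $F'(w^*)$ may be singular, is raised as an open question in [1, Section 8].

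Our aim is to extend the theorem to that case and to a class of problems with nonisolated minimizers. We keep strict complementarity and a second-order condition. The point $w^*$ is still the endpoint of the trajectory, which is now the analytic center of the solution set. Two conditions are added when the solution is not locally unique: a lower bound on some of the initial products $x_iz_i$, and a computable lower bound on $1-\tau_k$.

Put $\gamma_k=\mu_{k+1}/\mu_k$ and suppose that $\mu_k\downarrow0$ with order less than two. Under the above hypotheses we obtain the following.

- Unit steps are eventually accepted, the iterates converge to a solution, and (1.5) holds transversally to the solution set. Under second-order sufficiency this gives $x_k=x(\mu_k)+o(\mu_k)$, even when the multipliers do not converge to those of $w^*$.
- The limit is $w^*$ if $\sum\gamma_k=\infty$.
- The full estimate (1.5) holds if $\liminf\gamma_k>1/2$.

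Whenever $F'(w^*)$ is singular, the second conclusion fails from suitable starting points if $\gamma_k<1$ and $\sum\gamma_k<\infty$, and the third fails if $\gamma_k\equiv\gamma\le1/2$. In the latter case the distance to $w(\mu_k)$ is of exact order $(1-\gamma)^k$, so a faster reduction of the barrier parameter makes it decay more slowly.

The central trajectory under MFCQ, and its convergence to the analytic center, are studied in [14, 9]. Rapid convergence of primal-dual methods under MFCQ is obtained in [10, 13], with centrality conditions imposed on every iterate, and in [12], with a perturbed Newton matrix. Here the Newton system is unchanged, $\{\mu_k\}$ is independent of the iterates, and $\|F(w_0)\|/\mu_0$ may be arbitrarily large. For linear programs and monotone linear complementarity problems, convergence of the iterates is analysed in [11, 4, 5, 7]. In particular, Bonnans and Gonzaga [4] showed that path-following iterates tend to the analytic center when convergence is not too fast. Our second conclusion is a nonconvex counterpart of their result. We borrow from this literature the separation into small and large variables and the use of the barrier function of the optimal face. The splitting of the step along the kernel of $F'(w^*)$ is in the spirit of [13], and recursion (4.6) is modelled on [1, Lemma 6.1]. To our knowledge, the transversal estimate in the singular case and the threshold $1/2$ for (1.5) are new. We claim no novelty in the nonsingular case.

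Section 2 states the results. Section 3 describes the solution set and the trajectory, and Section 4 estimates one iteration. Convergence to the solution set is proved in Section 5. Section 6 prepares the asymptotic analysis, which is carried out in Section 7.

## 2 Notation, assumptions and main results

Norms are Euclidean, $B(w,\delta)$ is an open ball, and inequalities and quotients of vectors are componentwise. The columns of $\nabla c(x)$ are the gradients $\nabla c_j(x)$. We fix a primal-dual solution $w^*$ and set

$$\mathcal A=\{i:x_i^*=0\},\qquad \mathcal C=\{\xi:\nabla c(x^*)^\top\xi=0,\ \xi_i=0\text{ for }i\in\mathcal A\}.$$

The five assumptions below are in force throughout.

**Assumption 2.1** On an open ball $U$ centered at $x^*$, the functions $f$ and $c$ have Lipschitz continuous second derivatives.

Let $\mathcal L$ be the space of directions in which the problem is linear:

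$$\mathcal L=\{\xi:\nabla^2f(x)\xi=0\text{ and }\nabla^2c_j(x)\xi=0\text{ for all }j\text{ and all }x\in U\}.$$

**Assumption 2.2** The matrix $\nabla c(x^*)$ has rank $m$.

**Assumption 2.3** $\xi^\top\nabla^2_{xx}\ell(w^*)\xi>0$ for all $\xi\in\mathcal C\setminus\mathcal L$.

This is weaker than *second-order sufficiency*, by which we mean the same inequality on $\mathcal C\setminus\{0\}$.

**Assumption 2.4** $x^*+z^*>0$.

The *small* and *large* variables are the linear maps $s,u:\mathbb R^{2n+m}\to\mathbb R^n$ given by

$$(s_i(w),u_i(w))=\begin{cases}(x_i,z_i)&\text{if }i\in\mathcal A,\\ (z_i,x_i)&\text{otherwise.}\end{cases}$$

Thus $s(w^*)=0$ and $u^*:=u(w^*)>0$. Define

$$\mathcal N=\{(\xi,\eta,\zeta):\ \xi\in\mathcal C\cap\mathcal L,\ \ \nabla c(x^*)\eta=\zeta,\ \ \zeta_i=0\text{ for }i\notin\mathcal A\}.$$

By Lemma 3.1 below, the solution set coincides near $w^*$ with $w^*+\mathcal N$. The last assumption says that $w^*$ is its analytic center, the maximizer of $\sum_i\ln u_i(w)$.

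**Assumption 2.5** $\sum_iu_i(p)/u_i^*=0$ for all $p\in\mathcal N$.

These assumptions hold in each of the following situations.

1. The hypotheses of [1] are satisfied. Then $\mathcal N=\{0\}$.
2. MFCQ holds at $x^*$, so that the multiplier set is compact [6], and some multiplier is strictly complementary. One takes for $(y^*,z^*)$ the analytic center of this set, and requires second-order sufficiency at this multiplier only.
3. The problem is a linear or convex quadratic program whose primal-dual solution set is bounded and contains a strictly complementary point. One takes for $w^*$ the analytic center of this set.

Let $P$ be the orthogonal projector onto $\mathcal N$ and $Q=I-P$. Near $w^*$, the distance to the solution set is $r(w):=\|Q(w-w^*)\|$. The set of degenerate indices is

$$\mathcal D=\{i:u_i(p)\ne0\text{ for some }p\in\mathcal N\}.$$

It is empty exactly when $\mathcal N=\{0\}$.

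The barrier parameters always satisfy

$$0<\mu_{k+1}\le\mu_k,\qquad\mu_k\to0. \tag{2.1}$$

For the rate of convergence we also require

$$\liminf_{k\to\infty}\mu_{k+1}/\mu_k^{1+\sigma}>0\quad\text{for some }\sigma\in(0,1). \tag{2.2}$$

With $\gamma_k=\mu_{k+1}/\mu_k$, this implies $\mu_k/\gamma_k\to0$. Fix $\tau\in(0,1)$ and let

$$\omega_k=\frac{\|w_k^+-w_k\|}{\min_i\max\{(x_k)_i,(z_k)_i\}} .$$

The conditions on $\tau_k$ are

$$0<1-\tau_k\le\max\{\tau\gamma_k,3\omega_k\}, \tag{2.3}$$

$$1-\tau_k\ge3\omega_k\quad\text{if }\mathcal D\neq\emptyset. \tag{2.4}$$

Condition (2.3) relaxes the rule $0<1-\tau_k\le\tau\gamma_k$, $\tau<1/2$, of [1]. The choice $\tau_k=1-\max\{\tau\gamma_k,3\omega_k\}$ satisfies both conditions and needs no knowledge of $\mathcal D$.

**Theorem 2.6** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $\{\mu_k\}$ satisfy (2.1) with $\mu_0\le\delta$. Let $w_0\in B(w^*,\delta)$ satisfy $v_0>0$ and*

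$$(x_0)_i(z_0)_i\ge\max\{\tfrac23\mu_0,\ r(w_0)^2/\delta\}\quad\text{for }i\in\mathcal D. \tag{2.5}$$

*Let the $\tau_k$ be chosen according to (2.3) and (2.4).*

*(i) The method (1.2)–(1.4) is well defined, $w_k\in B(w^*,\varepsilon)$ and $v_k>0$ for all $k$, and $r(w_k)\to0$.*

*If (2.2) also holds, then the following are true.*

*(ii) $\alpha_k=1$ for large $k$, the ratio $r(w_k)/\mu_k$ has a finite positive limit, and*

$$Q\big(w_k-w(\mu_k)\big)=o(\mu_k).$$

*Under second-order sufficiency, $x_k=x(\mu_k)+o(\mu_k)$.*

*(iii) $\{w_k\}$ converges to a primal-dual solution, which is $w^*$ if $\sum\gamma_k=\infty$.*

*(iv) If $\liminf\gamma_k>1/2$, then $w_k=w(\mu_k)+o(\mu_k)$.*

When $\mathcal N=\{0\}$, conditions (2.4) and (2.5) are void and $Q=I$. Parts (i) and (ii) then give the convergence and rate statements of [1, Theorem 2.5], though not its explicit invariant ball.

The proof shows that $\omega_k=O(\delta)$ uniformly in $k$. So if $\sup\tau_k<1$, the safeguard (2.4) holds automatically for small $\delta$. The examples in Appendix A show that (i) can fail without (2.4), or without either term in (2.5).

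The next theorem shows that the thresholds in (iii) and (iv) are sharp.

**Theorem 2.7** *Suppose that $\mathcal N\ne\{0\}$, and let $\{\bar\mu_k\}$ be strictly decreasing and satisfy (2.1) and (2.2). Take $p\in\mathcal N\setminus\{0\}$ sufficiently small, then $\lambda>0$ sufficiently small, and set $\mu_k=\lambda\bar\mu_k$ and $w_0=w(\mu_0)+p$. Then $w_0$ and $\{\mu_k\}$ meet the requirements of Theorem 2.6, and every choice of $\{\tau_k\}$ obeying (2.3) gives $\alpha_k=1$ for all $k$. Moreover:*

*(a) if $\sum\gamma_k<\infty$, then $\{w_k\}$ does not converge to $w^*$;*

*(b) if $\gamma_k\equiv\gamma\le1/2$, then $(w_k-w(\mu_k))/(1-\gamma)^k$ has a nonzero limit.*

*In both cases (1.5) is false.*

Two complements are proved along the way. A single shift of the starting point enforces (2.5) on a whole ball (Corollary 5.1). Using each barrier value three times restores (1.5) at every third iterate, even for superlinear sequences (Corollary 7.1).

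## 3 Preliminary results

In Sections 3 to 6, the letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on the problem, $w^*$ and $\tau$. For $w$ near $w^*$ we write

$$w=w^*+b+h,\qquad b\in\mathcal N,\quad h\in\mathcal N^\perp,\quad r=\|h\|,$$

and abbreviate $s_i=s_i(w)$, $u_i=u_i(w)$. The components of $p\in\mathcal N$ are called $(\xi,\eta,\zeta)$. For a vector $d=(d_x,d_y,d_z)$ put

$$D(w,p)d=\Big(\sum_j\eta_j\nabla^2c_j(x)d_x,\ 0,\ s(d)\circ u(p)\Big).$$

**Lemma 3.1** *We have $\ker F'(w^*)=\mathcal N$. Every $p\in\mathcal N$ satisfies $s(p)=0$ and $\|p\|\le C\|u(p)\|$. For $w$ near $w^*$ and small $p\in\mathcal N$,*

$$F(w^*+p)=0,\qquad F'(w+p)=F'(w)+D(w,p), \tag{3.1}$$

$$F'(w)p=D(w^*,p)h+O(r^2\|p\|)=O(r\|p\|), \tag{3.2}$$

$$F(w)=F'(w)h+O(r^2),\qquad r\le C\|F(w)\|. \tag{3.3}$$

*Proof.* The equality $s(p)=0$ is part of the definition of $\mathcal N$. If also $u(p)=0$, then $\xi=\zeta=0$, and $\eta=0$ by Assumption 2.2. So $u$ is injective on $\mathcal N$.

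Let $\xi\in\mathcal C\cap\mathcal L$. In $U$, the functions $\nabla f$ and $\nabla c$ are invariant under translation by $\xi$, while $\nabla f^\top\xi$ and $\nabla c^\top\xi$ are constant. These constants are zero, as one sees at $x^*$ from $\nabla f(x^*)=z^*-\nabla c(x^*)y^*$. Hence, for $p\in\mathcal N$,

$$F'(w)p=\big((\nabla c(x)-\nabla c(x^*))\eta,\ 0,\ s(w)\circ u(p)\big),$$

and this expression is unchanged when $w$ is translated along $\mathcal N$. Evaluating it at $w^*+h$ gives (3.2), so $\mathcal N\subset\ker F'(w^*)$. Integrating it gives $F(w+p)=F(w)+F'(w)p$. Setting $w=w^*$ in this identity, or differentiating it in $w$, gives (3.1).

Conversely, let $F'(w^*)(\xi,\eta,\zeta)=0$. The last two blocks give $\xi\in\mathcal C$ and $\zeta_i=0$ for $i\notin\mathcal A$. Multiplying the first block by $\xi$ gives $\xi^\top\nabla^2_{xx}\ell(w^*)\xi=0$, so $\xi\in\mathcal L$. The first block then reduces to $\nabla c(x^*)\eta=\zeta$.

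Expanding $F(w-h)=0$ about $w$ gives the first part of (3.3). The second follows because $F'(w)$ is uniformly injective on $\mathcal N^\perp$ near $w^*$. □

In particular $s(w)=s(h)$, so $|s_i|\le r$. For $p,p'\in\mathcal N$ define

$$p^\sharp(w)=\big(\xi,\,-\eta,\,u(p)/u(w)\big),\qquad \Phi_p(w)=p^\sharp(w^*)^\top F(w),$$

$$S_w(p,p')=\sum_i\frac{s_i}{u_i}\,u_i(p)u_i(p'),\qquad\langle p,p'\rangle=\sum_i\frac{u_i(p)u_i(p')}{(u_i^*)^2}.$$

The last form is an inner product on $\mathcal N$. Assumption 2.5 reads $p^\sharp(w^*)^\top\tilde e=0$.

**Lemma 3.2** *There is a unique $q\in\mathcal N^\perp$ with $F'(w^*)q=\tilde e$, and $s(q)=e/u^*$. For $p\in\mathcal N$, $w$ near $w^*$ and any $d$,*

$$p^\sharp(w)^\top F'(w)d=S_w(p,Pd)+O(r\|Qd\|\|p\|). \tag{3.4}$$

*Moreover $\Phi_p'(w^*)=0$, the second derivative $T_p=\Phi_p''(w^*)$ exists, and for $p',p''\in\mathcal N$*

$$T_p[p',p'']=0,\qquad T_p[q,p']=\langle p,p'\rangle, \tag{3.5}$$

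$$\begin{aligned}\Phi_p(w)&=\tfrac12T_p[w-w^*,w-w^*]+O(r^3\|p\|),\\ \Phi_p'(w)d&=T_p[w-w^*,d]+O(r^2\|Qd\|\|p\|).\end{aligned} \tag{3.6}$$

*Proof.* Let $\psi_p(w)=\zeta^\top x-\eta^\top c(x)$. This function has a Lipschitz second derivative, is invariant under translation along $\mathcal N$, and vanishes at $w^*$ together with its gradient. So $\psi_p'(w)d=O(r\|Qd\|\|p\|)$. The previous proof gives $\xi^\top\nabla_x\ell(w)=-\xi^\top z$, whence

$$(\xi,-\eta,0)^\top F(w)=\psi_p(w)-u(p)^\top s(w). \tag{3.7}$$

The third block of $F'(w)d$ is $u(w)\circ s(d)+s(w)\circ u(d)$. Combining it with the derivative of (3.7), we get

$$p^\sharp(w)^\top F'(w)d=\psi_p'(w)d+\sum_i\frac{s_i}{u_i}u_i(p)u_i(d),$$

which proves (3.4). Identity (3.7) also gives

$$\Phi_p(w)=\psi_p(w)+\sum_i\frac{u_i(p)}{u_i^*}\,s_i(w-w^*)\,u_i(w-w^*). \tag{3.8}$$

The sum is a quadratic form in $w-w^*$, and $\psi_p(w)=\psi_p(w^*+h)$. This yields $\Phi_p'(w^*)=0$ and (3.6).

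The vectors $p^\sharp(w^*)$ therefore lie in the left kernel of $F'(w^*)$, and they fill it by a dimension count. They are orthogonal to $\tilde e$, so $q$ exists and is unique. The third block of $F'(w^*)q=\tilde e$ gives $s(q)=e/u^*$, and (3.5) follows from (3.8). □

Define $p^*\in\mathcal N$ by

$$\langle p,p^*\rangle=-\tfrac12T_p[q,q]\quad\text{for all }p\in\mathcal N. \tag{3.9}$$

Existence of the trajectory under MFCQ is known [14, 9]. We give a proof because our second-order hypothesis is weaker and we need the tangent.

**Lemma 3.3** *There is a neighborhood of $w^*$ in which (1.1) has exactly one solution $w(\mu)$ for each small $\mu>0$. It satisfies*

$$w(\mu)=w^*+\mu(q+p^*)+O(\mu^2).$$

*Proof.* For small $(a,b,\mu)\in\mathcal N^\perp\times\mathcal N\times\mathbb R$, let

$$\Gamma(a,b,\mu)=\int_0^1F'\big(w^*+b+t\mu(q+a)\big)(q+a)\,dt-\tilde e .$$

For $\mu\neq0$ this equals $F(w^*+b+\mu(q+a))/\mu-\tilde e$. The map $\Gamma$ is continuous, and so is its derivative in $a$, which is $F'(w^*+b+\mu(q+a))$. By (3.1), $\Gamma$ is affine in $b$ with continuous coefficients. At the origin, its derivative in $(a,b)$ is

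$$(a,p)\mapsto F'(w^*)a+D(w^*,p)q .$$

Since $\xi\in\mathcal L$, the scalar product of this vector with $p^\sharp(w^*)$ is $\langle p,p\rangle$. So if the vector vanishes, then $p=0$ and hence $a=0$.

As $\Gamma(0,0,\mu)=O(\mu)$, the implicit function theorem gives a locally unique zero $(a(\mu),b(\mu))=O(\mu)$. Put $w(\mu)=w^*+b(\mu)+\mu(q+a(\mu))$. For $\mu>0$ its large variables and its products $x_iz_i$ are positive, so $v(\mu)>0$.

By (3.3), any solution of (1.1) near $w^*$ has $r\le C\mu$ and $F'(w^*)(h/\mu-q)=O(\|w-w^*\|)$. So $h/\mu-q$ is small and the solution is $w(\mu)$.

Finally, $\Phi_p(w(\mu))=0$. By (3.5) and (3.6) this means $\mu\langle p,b(\mu)\rangle+\frac12\mu^2T_p[q,q]=O(\mu^3\|p\|)$ for all $p\in\mathcal N$. Hence $b(\mu)=\mu p^*+O(\mu^2)$. □

## 4 Bounds on the Newton step and on the step length

For $v>0$ and $\mu>0$ let

$$\underline s=\min_{i\in\mathcal D}s_i,\qquad\rho=r^2/\underline s,\qquad E=r+\rho+\mu,$$

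with $\underline s=\infty$ and $\rho=0$ if $\mathcal D=\emptyset$. We call $(w,\mu)$ *admissible* if $v>0$,

$$E+\|b\|\le\varepsilon_0\qquad\text{and}\qquad s_iu_i\ge\tfrac23\mu\ \text{ for }i\in\mathcal D.$$

The number $\varepsilon_0>0$ will be decreased finitely many times, which does not affect the constants $C$. In this section $(w,\mu)$ is admissible and $\mu^+=\gamma\mu$ with $\gamma\in(0,1]$. For $\mathcal N\ne\{0\}$, Lemma 3.1 gives

$$\underline s\,\|p\|^2/C\le S_w(p,p)\le Cr\|p\|^2\qquad(p\in\mathcal N). \tag{4.1}$$

**Lemma 4.1** *If $F'(w)d=g$, then*

$$\|Qd\|\le C(\|g\|+r\|Pd\|)\quad\text{and}\quad\|Pd\|\le C\|g\|/\underline s .$$

*In particular, $F'(w)$ is nonsingular.*

*Proof.* The first bound follows from $\|Qd\|\le C\|F'(w)Qd\|$ and (3.2). If $Pd\ne0$, use (3.4) with $p=Pd$, then (4.1) and the first bound:

$$\underline s\|Pd\|\le C(\|g\|+r\|Qd\|)\le C\|g\|+C\rho\,\underline s\|Pd\|.$$

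Since $\rho\le\varepsilon_0$, the last term can be absorbed on the left. □

From now on $d=w^+-w$ is the Newton step, so $F'(w)d=\mu^+\tilde e-F(w)$. The symbols $b^+,h^+,r^+$ refer to $w^+$. For small $b\in\mathcal N$ define

$$\varphi(b)=-\sum_i\ln\big(1+u_i(b)/u_i^*\big).$$

We have $\varphi(0)=0$, $\varphi'(0)=0$ and $\varphi''(0)=\langle\cdot,\cdot\rangle$. Thus $\sqrt{\varphi(b)}$, $\|\varphi'(b)\|$ and $\|b\|$ are equivalent up to constants near zero, and $\sqrt\varphi$ is Lipschitz there. Let $p^0\in\mathcal N$ be the scaled gradient step defined by

$$S_w(p,p^0)=-\mu^+\varphi'(b)p\quad\text{for all }p\in\mathcal N. \tag{4.2}$$

**Lemma 4.2** *We have $\|p^0\|\le C\gamma\|b\|$, $\|Pd-p^0\|\le C\rho$, and*

$$\|d\|\le C(E+\gamma\|b\|),\qquad r^+\le C(\mu^++r\|d\|).$$

*Proof.* Since $h+d=h^++Pd$, (3.3) gives

$$F'(w)(h^++Pd)=\mu^+\tilde e+O(r^2). \tag{4.3}$$

By Lemma 4.1,

$$r^+\le C(\mu^++r^2+r\|Pd\|). \tag{4.4}$$

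The first two claims are trivial if $\mathcal D=\emptyset$. Otherwise $\mu\le C\underline s\le Cr$, and (4.1) and (4.2) give $\|p^0\|\le C\mu^+\|b\|/\underline s\le C\gamma\|b\|$. For $p\in\mathcal N$,

$$p^\sharp(w)^\top\tilde e=\sum_iu_i(p)/u_i=-\varphi'(b)p+O(r\|p\|).$$

Multiplying (4.3) by $p^\sharp(w)$ and using (3.4), (4.2) and (4.4), we obtain

$$|S_w(p,Pd-p^0)|\le C(\mu^+r+r^2+rr^+)\|p\|\le Cr^2(1+\|Pd\|)\|p\|.$$

By (4.1), $\|Pd-p^0\|\le C\rho(1+\|Pd\|)$. For small $\varepsilon_0$ this forces $\|Pd\|\le1$, and the second claim follows.

The third claim follows from $\|d\|\le r+r^++\|Pd\|$ and (4.4). For the last one, insert $r^2\le r(r^++\|d\|)$ in (4.4) and absorb the term $Crr^+$. □

Let $\omega=\|d\|/\min_iu_i$. This is the quantity used in (2.3), since $u_i=\max\{x_i,z_i\}$ near $w^*$. We have $|u_i(d)|\le\omega u_i$ and $\omega\le C\varepsilon_0$, so we may assume $3\omega\le\tau$ and $\omega<1-\tau$.

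Let $t$, which stands for $1-\tau_k$, satisfy $0<t\le\max\{\tau\gamma,3\omega\}$. Let $\alpha$ be the corresponding step length and $\hat w=w+\alpha d$. Hats mark quantities attached to $(\hat w,\mu^+)$. The third block of the Newton system is

$$u_i\,s_i(w^+)=\mu^+-s_i\,u_i(d). \tag{4.5}$$

**Lemma 4.3** *No large variable limits the step. Moreover $1-\alpha\le t+\omega$ and $\alpha\ge(1-\tau)/2$.*

*Proof.* Along the whole Newton step, the $i$th large variable is at least $(1-\omega)u_i>tu_i$. By (4.5), $s_i(w^+)\ge-\omega s_i$. So the step length $(1-t)/(1+\omega)$ is acceptable, and both bounds follow. □

The next lemma controls the motion across and along the solution set. Set $\theta=\tau^{1/3}$.

**Lemma 4.4** *Suppose that $t\ge3\omega$ if $\mathcal D\ne\emptyset$. Then $\hat s_i\hat u_i\ge\frac23\mu^+$ for $i\in\mathcal D$, and there is a constant $K\ge1$ such that*

$$\hat E\le(\theta\gamma+KE)E+K\mu^+, \tag{4.6}$$

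$$\sqrt{\varphi(\hat b)}\le\Big(1-\frac{\mu^+}{KE}\Big)\sqrt{\varphi(b)}+KE. \tag{4.7}$$

*Proof.* Let $i\in\mathcal D$. If $\omega s_iu_i\le\mu^+/4$, then (4.5) gives

$$\hat s_iu_i\ge\tfrac23(1-\alpha)\mu^++\tfrac34\alpha\mu^+.$$

Otherwise $\hat s_iu_i\ge ts_iu_i\ge3\omega s_iu_i\ge\frac34\mu^+$. In both cases $\hat s_i\hat u_i\ge(1-\omega)(\frac23+\frac\alpha{12})\mu^+$. By Lemma 4.3 this is at least $\frac23\mu^+$ for small $\varepsilon_0$.

We turn to (4.6). Lemmas 4.2 and 4.3 give

$$\hat r\le(1-\alpha)r+r^+\le(t+C\|d\|)r+C\mu^+.$$

For $i\in\mathcal D$ we have both $\hat s_i\ge t\underline s$ and $\hat s_i\ge\mu^+/C$. So, if $\mathcal D\neq\emptyset$,

$$\sqrt{\hat\rho}\le\frac{t+C\|d\|}{\sqrt t}\sqrt\rho+C\sqrt{\mu^+}.$$

In this case $\|d\|\le Ct$, so $(t+C\|d\|)^2/t\le t+C\|d\|$ with a larger $C$. Squaring and applying Young's inequality yields

$$\hat\rho\le\tau^{-1/2}(t+C\|d\|)\rho+C\mu^+,$$

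which is trivial when $\mathcal D=\emptyset$. Now use $t\le\tau\gamma+C\|d\|$ and $\|d\|\le C(E+\gamma\varepsilon_0)$ to get

$$\hat E\le\big((\tau^{1/2}+C\varepsilon_0)\gamma+CE\big)E+C\mu^+.$$

This is (4.6) for small $\varepsilon_0$.

For (4.7) we may assume $\mathcal N\ne\{0\}$. Put $G=-\varphi'(b)p^0$. Since $u_i(p^0)=0$ outside $\mathcal D$,

$$G=\frac{S_w(p^0,p^0)}{\mu^+}=\sum_i\frac{s_iu_i}{\mu^+}\Big(\frac{u_i(p^0)}{u_i}\Big)^2\ge\frac23\sum_i\Big(\frac{u_i(p^0)}{u_i}\Big)^2 .$$

For $b'\in[b,b+p^0]$ we have $u_i(w^*+b')=u_i+O(\varepsilon_0)$. Hence, for small $\varepsilon_0$,

$$\varphi''(b')[p^0,p^0]\le\frac{16}{15}\sum_i\Big(\frac{u_i(p^0)}{u_i}\Big)^2\le\frac85G .$$

Taylor's formula gives $\varphi(b+\alpha p^0)\le\varphi(b)-\alpha G/5$.

By (4.1), (4.2) and the Cauchy-Schwarz inequality for $S_w$, we have $\mu^+|\varphi'(b)p|\le(C r\mu^+G)^{1/2}\|p\|$. Thus

$$G\ge\frac{\mu^+\|\varphi'(b)\|^2}{Cr}\ge\frac{\mu^+\varphi(b)}{CE}.$$

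As $\alpha\ge(1-\tau)/2$, it follows that $\sqrt{\varphi(b+\alpha p^0)}\le(1-\mu^+/(CE))\sqrt{\varphi(b)}$. Finally, $\|\hat b-b-\alpha p^0\|\le C\rho\le CE$ by Lemma 4.2, and $\sqrt\varphi$ is Lipschitz. □

## 5 Convergence to the solution set

A subscript $k$ marks quantities attached to $(w_k,\mu_k)$.

*Proof of Theorem 2.6 (i).* Let $\theta_1=(1+\theta)/2$ and decrease $\varepsilon_0$ so that $\theta+K\varepsilon_0\le\theta_1$. Define

$$\Lambda=\frac K{1-\theta_1},\qquad J_k=\sqrt{\varphi(b_k)},\qquad V_k=J_k+\Lambda E_k,\qquad\bar E=\max\{E_0,\Lambda\mu_0\}.$$

By (2.5), $\rho_0\le C\delta$. So $\bar E$ and $V_0$ are $O(\delta)$, and $(w_0,\mu_0)$ is admissible for small $\delta$. We show by induction that $(w_k,\mu_k)$ is admissible and

$$E_k\le\bar E,\qquad V_k\le\max\{V_0,3\Lambda K^2\bar E\}. \tag{5.1}$$

Assume this for some $k$. By Section 4 the next iterate is well defined and $v_{k+1}>0$. Inequality (4.6) gives

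$$E_{k+1}\le\theta_1E_k+K\mu_{k+1}\le\bar E. \tag{5.2}$$

Since $K+\Lambda\theta_1=\Lambda$, inequalities (4.7) and (5.2) give

$$V_{k+1}\le V_k+\mu_{k+1}\Big(\Lambda K-\frac{J_k}{KE_k}\Big).$$

If $J_k\ge\Lambda K^2E_k$, then $V_{k+1}\le V_k$. Otherwise, because $\mu_{k+1}\le E_k$,

$$V_{k+1}\le(\Lambda K^2+\Lambda+\Lambda K)E_k\le3\Lambda K^2\bar E .$$

So (5.1) holds for $k+1$, and $E_{k+1}+\|b_{k+1}\|\le C\delta$. Choose $\delta$ with $C\delta<\min\{\varepsilon,\varepsilon_0\}$. Together with the product bound in Lemma 4.4, this shows that $(w_{k+1},\mu_{k+1})$ is admissible and $w_{k+1}\in B(w^*,\varepsilon)$.

Finally, (5.2) and $\mu_k\to0$ imply $E_k\to0$. □

Shifting the starting point away from the bounds is a familiar device [8]. Here it removes condition (2.5).

**Corollary 5.1** *Let $\delta$ be as in Theorem 2.6. There is $\delta'>0$ such that the following holds for every $w\in B(w^*,\delta')$ and $\mu_0\in(0,\delta']$. Let $w_0$ be obtained from $w$ by replacing each component of $v$ by its maximum with $\chi=\|F(w)\|+\sqrt{\mu_0}$. Then $w_0$ and $\mu_0$ meet the requirements of that theorem.*

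*Proof.* For small $\delta'$ only small variables change. By (3.3), $r(w)\le C\chi$, so $\|w_0-w\|\le C\chi$ and $r(w_0)\le C\chi$. The left side of (2.5) is at least $\chi/C$, and its right side is at most $C\chi^2(1+1/\delta)$. Since $\chi\to0$ as $\delta'\to0$, the claim follows. □

## 6 Technical lemmas

The first lemma shows that the error catches up with the barrier parameter. It is proved in Appendix A.

**Lemma 6.1** *Let $\{\mu_k\}$ satisfy (2.1) and (2.2), and let $\theta\in[0,1)$ and $K>0$. If a positive sequence $E_k\to0$ satisfies $E_{k+1}\le(\theta\gamma_k+KE_k)E_k+K\mu_{k+1}$ for large $k$, then $\limsup E_k/\mu_k\le K/(1-\theta)$.*

With the constants of Lemma 4.4, put $R=1+\|q\|+K/(1-\theta)$. In the rest of this section $(w,\mu)$ is admissible and $r\le R\mu$. Then $\rho\le C\mu$ and $E\le C\mu$. Define

$$a=h/\mu-q,\qquad\Delta=b-\mu p^*,$$

and define $a^+,\Delta^+$ in the same way from $(w^+,\mu^+)$. By Lemma 3.3,

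$$Q(w-w(\mu))=\mu a+O(\mu^2),\qquad P(w-w(\mu))=\Delta+O(\mu^2). \tag{6.1}$$

**Lemma 6.2** *There is a constant $L$ such that*

$$\|a^+\|+\frac1\gamma\|b^+-(1-\gamma)b\|\le L\Big(\|a\|\|b\|+\frac\mu\gamma\Big), \tag{6.2}$$

$$\|\Delta^+-(1-\gamma)\Delta\|\le L\,(\|a\|+\|a^+\|+\mu)(\|\Delta\|+\mu). \tag{6.3}$$

*Proof.* Write $D=D(w^*,b)$. By (3.1) and (3.2),

$$F'(w)q=\tilde e+Dq+O(\mu),\qquad F'(w)b=\mu D(q+a)+O(\mu^2).$$

Subtract $\mu^+$ times the first relation from (4.3), and add $\gamma$ times the second. The terms in $\tilde e$ and $Dq$ cancel, leaving

$$F'(w)\big(\mu^+a^++b^+-(1-\gamma)b\big)=\mu^+Da+O(\mu^2)=:g .$$

Since $\underline s\ge\mu/C$ and $r\le R\mu$, Lemma 4.1 gives

$$\mu^+\|a^+\|+\mu\|b^+-(1-\gamma)b\|\le C\|g\|.$$

Dividing by $\mu^+$ and using $\|D\|\le C\|b\|$ proves (6.2).

Let $p\in\mathcal N$ be a unit vector. Multiplying the Newton system by $p^\sharp(w^*)$ gives $\Phi_p(w)+\Phi_p'(w)d=0$. By Lemma 4.2, $\|Qd\|\le C\mu$ and $\|b^+\|\le C(\|b\|+\mu)$. So (3.6) yields

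$$T_p\big[\,b+\mu(q+a),\ \ b^+-\tfrac12b+\mu^+(q+a^+)-\tfrac12\mu(q+a)\,\big]=O(\mu^3).$$

As $a$ is bounded, the terms containing $a$ or $a^+$ are $O\big(\mu(\|a\|+\|a^+\|)(\|b\|+\mu)\big)$. By (3.5) and (3.9), the remaining terms add up to

$$\mu\big\langle p,\ b^+-(1-\gamma)b-(2\gamma-1)\mu p^*\big\rangle=\mu\big\langle p,\ \Delta^+-(1-\gamma)\Delta\big\rangle .$$

Since $\|b\|\le\|\Delta\|+C\mu$, this proves (6.3). □

Fix $\kappa>0$ such that $\theta_2:=\tau(1+\kappa)^2/(1-\kappa)\in(0,1)$, and let $M=\max_{1\le i\le n}x_iz_i/\mu$.

**Lemma 6.3** *Suppose in addition that $\mu/\gamma\le\varepsilon_0$, and let $0<t\le\max\{\tau\gamma,3\omega\}$.*

*(a) If $M\le(1+\kappa)^2$, then $\alpha=1$.*

*(b) If $\alpha=1$, then $\hat M\le(1+\kappa)^2$.*

*(c) If $\alpha<1$, then $\hat M\le\theta_2M$.*

*Proof.* Lemma 4.2 gives $\omega\le C(\mu+\gamma\|b\|)\le C\varepsilon_0\gamma$. For small $\varepsilon_0$ we therefore have $t\le\tau\gamma$ and $\omega\le\kappa$. By (4.5) and $s_i\le R\mu$, we also have

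$$|u_is_i(w^+)-\mu^+|\le\kappa\mu^+\quad\text{for all }i .$$

Since $\hat u_i\le(1+\kappa)u_i$, this proves (b). Under the hypothesis of (a),

$$ts_iu_i\le\tau M\mu^+<(1-\kappa)\mu^+\le u_is_i(w^+),$$

so the unit step is accepted.

If $\alpha<1$, then by Lemma 4.3 some index $j$ satisfies $ts_j=(1-\alpha)s_j+\alpha s_j(w^+)$. Hence

$$0<\alpha(1-\kappa)\mu^+\le(t-1+\alpha)s_ju_j\le(t-1+\alpha)M\mu .$$

For every $i$ it follows that

$$\hat s_iu_i\le(1-\alpha)M\mu+\alpha(1+\kappa)\mu^+\le\frac{1+\kappa}{1-\kappa}\,tM\mu\le\frac{1+\kappa}{1-\kappa}\,\tau M\mu^+ .$$

Multiplying by $\hat u_i/u_i\le1+\kappa$ proves (c). □

## 7 Rate of convergence analysis

We decrease $\varepsilon_0$ a last time so that $L\varepsilon_0\le1/2$, and choose $\delta$ in Section 5 accordingly. From here on, Landau symbols may depend on the sequences under consideration.

*Proof of Theorem 2.6 (ii)–(iv).* By Section 5, all pairs $(w_k,\mu_k)$ are admissible and $E_k\to0$. By (4.6), Lemma 6.1 and (2.2), we have $r_k\le R\mu_k$ and $\mu_k/\gamma_k\le\varepsilon_0$ from some index $k_0$ on. So Lemmas 6.2 and 6.3 apply for $k\ge k_0$.

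If all steps from $k_0$ on were truncated, Lemma 6.3(c) would give $M_k\to0$, contradicting (a). So one of them is a unit step. By (b) and (a), all later ones are unit steps too.

For large $k$, (6.2) now gives $\|a_{k+1}\|\le\frac12\|a_k\|+L\mu_k/\gamma_k$, so $a_k\to0$. By (6.1), $Q(w_k-w(\mu_k))=o(\mu_k)$. Also $r_k/\mu_k\to\|q\|>0$. Under second-order sufficiency $\mathcal C\cap\mathcal L=\{0\}$, so $Q$ leaves the $x$-component unchanged. This proves (ii).

Next, (6.2) gives

$$b_{k+1}=(1-\gamma_k)b_k+o(\gamma_k).$$

If $\sum\gamma_k<\infty$, the increments of $\{b_k\}$ are summable. So $\{w_k\}$ converges, and its limit is a solution because $r_k\to0$. If $\sum\gamma_k=\infty$, take any $\varepsilon'>0$. For large $k$,

$$\max\{\|b_{k+1}\|-\varepsilon',0\}\le(1-\gamma_k)\max\{\|b_k\|-\varepsilon',0\}.$$

Hence $\limsup\|b_k\|\le\varepsilon'$, and $w_k\to w^*$. This proves (iii).

If $\liminf\gamma_k>1/2$, divide (6.3) by $\mu_{k+1}$ to obtain

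$$\frac{\|\Delta_{k+1}\|}{\mu_{k+1}}\le\Big(\frac{1-\gamma_k}{\gamma_k}+o(1)\Big)\frac{\|\Delta_k\|}{\mu_k}+o(1).$$

The coefficient has upper limit less than one, so $\Delta_k=o(\mu_k)$. With (6.1), this proves (iv). □

Centering steps are known to drive iterates to the analytic center in linear programming [7]. In our setting, two such steps per barrier value restore (1.5).

**Corollary 7.1** *In Theorem 2.6, let $\mu_{3j}=\mu_{3j+1}=\mu_{3j+2}=\bar\mu_j$, where $\{\bar\mu_j\}$ satisfies (2.1) and (2.2). Then $w_{3j+2}=w(\bar\mu_j)+o(\bar\mu_j)$.*

*Proof.* The sequence $\{\mu_k\}$ satisfies (2.2), and $\sum\gamma_k=\infty$. Hence

$$Y_j:=\|a_{3j+2}\|+\|b_{3j+2}\|+\bar\mu_j\to0 .$$

Let $k=3j+3$ be large. By (6.2), $\|b_k\|\le CY_j$. Since $\gamma_k=\gamma_{k+1}=1$ and $a_k$ is bounded, (6.2) and (6.3) give in turn

$$\|a_{k+1}\|+\|b_{k+1}\|\le CY_j,\qquad Y_{j+1}\le C(Y_j^2+\bar\mu_{j+1}),\qquad\|\Delta_{k+2}\|\le CY_j^2 .$$

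Lemma 6.1 with $\theta=0$ yields $Y_j=O(\bar\mu_j)$. So $\Delta_{k+2}=O(\bar\mu_j^2)=o(\bar\mu_{j+1})$, and (6.1) concludes. □

*Proof of Theorem 2.7.* By Lemma 3.3,

$$a_0=O(\lambda),\qquad b_0=p+O(\lambda),\qquad\Delta_0=p+O(\lambda^2).$$

Let $A=\max\{\|a_0\|,\,2L\sup_k\mu_k/\gamma_k\}$, which is $O(\lambda)$, and let $\pi_k=\prod_{j<k}(1-\gamma_j)$. We claim that all steps are unit steps and that

$$\|a_k\|\le A,\qquad\|b_k-\pi_kb_0\|\le A. \tag{7.1}$$

These bounds hold for $k=0$. If they hold for $k$, then

$$\frac{(x_k)_i(z_k)_i}{\mu_k}=\Big(\frac1{u_i^*}+s_i(a_k)\Big)u_i(w_k)=1+O(\|p\|+\lambda),$$

uniformly in $k$. So for small $p$ and $\lambda$ we have $r_k\le R\mu_k$, $\mu_k/\gamma_k\le\varepsilon_0$ and $M_k\le(1+\kappa)^2$, and the pair $(w_k,\mu_k)$ is admissible. For $k=0$, the same estimates give (2.5).

By Lemma 6.3(a), $\alpha_k=1$. The right side of (6.2) is at most $A$. Hence $\|a_{k+1}\|\le A$ and

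$$\|b_{k+1}-\pi_{k+1}b_0\|\le(1-\gamma_k)A+\gamma_kA=A,$$

which proves the claim.

In case (a), $\pi_k$ decreases to some $\pi>0$ independent of $\lambda$. By (7.1), $\|b_k\|\ge\pi\|p\|-O(\lambda)>0$ uniformly in $k$, once $\lambda$ is small.

In case (b), take $p$ and $\lambda$ so small that $L\|b_k\|\le\gamma/2$ for all $k$. Then (6.2) gives

$$\frac{\|a_{k+1}\|}{\mu_{k+1}}\le\frac12\frac{\|a_k\|}{\mu_k}+\frac L{\gamma^2}.$$

So $\|a_k\|\le C_\gamma\mu_k$, with $C_\gamma$ independent of $k$ and $\lambda$. Put $\tilde\Delta_k=\Delta_k/(1-\gamma)^k$. Since $\mu_k\le\mu_0(1-\gamma)^k$, (6.3) gives, with a larger $C_\gamma$,

$$\|\tilde\Delta_{k+1}-\tilde\Delta_k\|\le C_\gamma\mu_0\gamma^k(\|\tilde\Delta_k\|+\mu_0).$$

Thus $\{\tilde\Delta_k\}$ is bounded uniformly in $\lambda$ and converges to $p+O(\lambda)$, which is nonzero for small $\lambda$. By (6.1), $w_k-w(\mu_k)=\Delta_k+O(\gamma^{2k})$, and $\gamma^2<1-\gamma$. This proves (b). □

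## 8 Conclusion

Under Assumptions 2.1–2.5 and conditions (2.1)–(2.5), the path-following property of [1] survives the loss of uniqueness in the directions transversal to the solution set. Along the solution set, an iteration multiplies the deviation from the trajectory by about $1-\mu_{k+1}/\mu_k$. This factor explains both the divergent series criterion and the threshold $1/2$.

The examples below show that an iterate can leave a fixed neighborhood of $w^*$ when (2.4) or (2.5) is violated. They do not show that convergence to the solution set is then lost, and we leave that question open. Curved solution sets and problems without strict complementarity are not covered.

## A Appendix

*Proof of Lemma 6.1.* Let $K'=2K/(1-\theta)$. The assumed bound on $E_{k+1}$ is a convex combination of $\gamma_kE_k$, $K'E_k^2$ and $K'\mu_{k+1}$. With $\epsilon_k=K'E_k$ and $\nu_k=K'^2\mu_k$, we thus have

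$$\epsilon_{k+1}\le\max\{\gamma_k\epsilon_k,\ \epsilon_k^2,\ \nu_{k+1}\}. \tag{A.1}$$

Fix $\vartheta\in(1+\sigma,2)$. For large $k$ we have $\epsilon_k<1$, $\nu_k<1$ and $\nu_{k+1}\ge\nu_k^\vartheta$. Put $\beta_k=\min\{1,\ln\epsilon_k/\ln\nu_k\}\in(0,1]$. Then $\epsilon_k\le\nu_k^{\beta_k}$, so

$$\gamma_k\epsilon_k\le\nu_{k+1}^{\beta_k},\qquad\epsilon_k^2\le\nu_{k+1}^{2\beta_k/\vartheta}.$$

Hence $\beta_{k+1}\ge\beta_k$. Moreover, $\beta_{k+1}\ge\min\{1,2\beta_k/\vartheta\}$ whenever the maximum in (A.1) is attained by $\epsilon_k^2$.

If this happens infinitely often, then $\beta_k=1$ eventually, that is, $\epsilon_k\le\nu_k$. Otherwise $\epsilon_{k+1}/\nu_{k+1}\le\max\{\epsilon_k/\nu_k,1\}$ for large $k$. In both cases $E_k=O(\mu_k)$, so $E_k/\gamma_k\to0$. Therefore

$$E_{k+1}/\mu_{k+1}\le(\theta+o(1))E_k/\mu_k+K,$$

and taking upper limits finishes the proof. □

Both examples below satisfy MFCQ, second-order sufficiency and strict complementarity. They use the rule $0<1-\tau_k\le\tau\gamma_k$ of [1].

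**Example A.1** Minimize $x_1+x_2$ subject to $x_1-x_2=0$ and $x\ge0$. Here $x^*=0$, $y^*=0$ and $z^*=(1,1)$. Points of the form $x=(s,s)$, $z=(1+y-g,\,1-y-g)$ keep this form under the iteration. The Newton system gives

$$s^+=\frac{\mu^+-sg}{1-g},\qquad y^+-y=-\frac{ys^+}{s},\qquad g^+=0 .$$

*The first term of (2.5) cannot be omitted.* Fix $\{\mu_k\}$, take $g=0$ and an arbitrarily small $y>0$, and let $s\to0$. The products exceed $r(w_0)^2/\delta$ for small $s$, but $y^+\to-\infty$. So the step is limited by the first component of $z$, which drops to at most $\tau(1+y)$.

*The safeguard (2.4) cannot be omitted.* Take $s=y=g>0$ small and $\mu_0<s^2$. Then (2.5) holds and $s^+<0$. The first iteration replaces $s$ by $(1-\tau_0)s$ and slightly increases $y$. As $\tau_0\to1$, the next Newton step in $y$ tends to $-\infty$. The second iteration then multiplies the first component of $z$ by $1-\tau_1\le\tau$.

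**Example A.2** *The second term of (2.5) cannot be omitted.* Minimize $x_1+x_2+\frac12(x_3-1)^2$ subject to $x_1-x_2+(x_3-1)^2=0$ and $x\ge0$. Here $x^*=(0,0,1)$, $y^*=0$ and $z^*=(1,1,0)$. Start from $x=(s,s,1+g)$, $y=0$, $z=(1,1,s)$, with $\mu_0\le s$ and $g>0$ arbitrarily small. With $d_3=x_3^+-x_3$, the Newton system reduces to

$$g+d_3+2gy^+=z_3^+,\qquad(1+g)z_3^++sd_3=\mu_1,\qquad g^2+2gd_3=2sy^+ .$$

As $s\to0$ we get $d_3\to-g/2$ and $y^+\to-1/4$. For small $s$, the relative change of each large variable along the Newton step is below $1/2$, so (4.5) shows that $\alpha_0\ge(1-\tau)/2$. The new multiplier then satisfies $|y|\ge(1-\tau)/10$, however small $g$ is.
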